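# The bottleneck of HyperDeepONet: sharp complexity of the target network for every latent dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A HyperDeepONet generates all weights of its target network from the $p$ units in the last hidden layer of a hypernetwork. With $m$ sensor values, $p=m$ units already transmit the whole input. This study asks what further units provide. For $r$-smooth operators with a $d$-dimensional query, we determine the optimal size of a ReLU target network for every fixed $p$, up to logarithmic factors, assuming polynomially bounded weights. If $d<m\le p\le 2m$, the size required for accuracy $\epsilon$ is $\epsilon^{-\gamma/r}$, where
$$\gamma=\frac{m\,(d+2m-p)}{3m-p}.$$
Every unit from $m$ to $2m$ lowers the exponent, and no later unit does. If one decoder has to serve all operators, $\gamma$ is replaced by $d+2m-p$. The lower bounds hold for every Lipschitz activation. They come from a topological obstruction to placing many operators in one latent space. The upper bounds are attained by generating only the biases of the first layer.

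## 1 Introduction

Operator learning on limited hardware calls for a small target network, since this network is evaluated at every query point. Lee, Cho and Hwang (2023) observed that DeepONet and its variants differ in where the input function enters the target network. Their HyperDeepONet lets a hypernetwork generate all of its parameters.

These parameters do not vary independently. The last layer of the hypernetwork is affine, so they lie in an affine space whose dimension is at most the width $p$ of the last hidden layer. In the advection experiment of Lee et al., 40 sensor values pass through 70 units, which generate more than three thousand parameters. Generating $N$ parameters costs $(p+1)N$ learnable ones, so both $p$ and $N$ should be small.

In this study, we ask how the smallest possible $N$ depends on $p$. One might expect nothing to be gained once $p$ reaches the number $m$ of sensors. Alternatively, since one real number can store a long table, one might expect a few more units to provide all of the gain. Both expectations fail when the number of sensors is large compared with the query dimension $d$. Our main contributions are as follows.

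- We find the exponent of the optimal target network size for every $p$ (Theorem 1). For $d<m$, it reaches its final value $d/r$ exactly at $p=2m$, the dimension in Whitney's embedding theorem, although the sensor values only fill a cube.
- We prove a lower bound on depth and size for every continuous hypernetwork and every Lipschitz activation (Theorem 2). It also covers Shift-DeepONet, flexDeepONet and NOMAD.
- We give a matching construction of NOMAD type (Theorem 3). Thus, for fixed $p$, generating the other layers does not improve the exponent.

## 2 Related work

DeepONet (Lu et al., 2021) reconstructs the output linearly. Shift-DeepONet (Hadorn, 2022), flexDeepONet (Venturi & Casey, 2023) and NOMAD (Seidman et al., 2022) use nonlinear reconstructors. Under additional assumptions, Galanti & Wolf (2020) obtained a target network of size $O(\epsilon^{-d/r})$ with no restriction on $p$. The analysis of Lee et al. (2023) builds on their results.

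The closest work is Zhang (2026), who studied $N$ parameters generated affinely from $p\ge4$ latent variables. For $\alpha$-Hölder functions with $\alpha\le1$, the optimal error is $(N\min\{p,N\})^{-\alpha/d}$. There the latent vector is a discontinuous function of the target, and all fixed $p\geq 4$ give the same exponent. A hypernetwork is continuous, and this causes the dependence on $p$ found here.

Continuous encoders underlie the nonlinear widths of DeVore et al. (1989). Franco et al. (2023) showed that a Lipschitz family with $m$ parameters needs at most $2m+1$ latent variables, and exactly $m$ if the encoder sees the parameters. Their minimal dimension does not restrict the size of the decoder. For a single ReLU network in $m+d$ variables, the optimal size is $\epsilon^{-(m+d)/(2r)}$ (Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020). The two extreme exponents $(m+d)/(2r)$ and $d/r$ are therefore familiar. To our knowledge, the exponents between them and the threshold $2m$ are new.

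Our lower bound uses the deleted joins of the van Kampen–Flores theorem (Matoušek, 2003) at the level of chains, as in Walker (1983) and Goaoc et al. (2017). Quantitative obstructions for a single complex appear in Gromov & Guth (2012) and Freedman & Krushkal (2014). We also use the vanishing of homology in complexes with many cone points (Kahle, 2009; Barmak, 2023) and a direct-sum argument for coverings (Lovász, 1975; Karchmer et al., 1995). Lemma 1 was suggested by the rank lifting theorems of Pitassi & Robere (2018). The construction combines bit extraction (Bartlett et al., 1998), shifted covers (Ostrand, 1965) and nested dissection (George, 1973).

## 3 Operator learning through a bottleneck

### 3.1 Problem setting

We use the setting of Lee et al. (2023), with cubes rescaled to $[0,1]$. An input function $u$ is encoded by its sensor values $x=\mathcal E(u)\in[0,1]^m$. The output at $y\in[0,1]^d$ is $\mathcal O(x,y)$, where $\mathcal O$ belongs to
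$$\mathcal W=\Big\{\mathcal O\in C^r([0,1]^{m+d}):\ \sum_{|\mathbf k|_1\le r}\|D^{\mathbf k}\mathcal O\|_\infty\le1\Big\}.$$
The positive integers $m,d,r,p$ and a number $\kappa\ge m+d+1$ are fixed. Constants may depend on them and on the activation $\sigma$. The accuracy $\epsilon$ is always sufficiently small.

### 3.2 HyperDeepONet and variant models

Let $\mathrm{NN}(y;\Theta)$ be a fully connected network with scalar output. Its size $N$ is the number of all weights and biases, and its depth $L$ is the number of affine layers.

**Definition 1.** A *decoder* consists of such an architecture, a matrix $A\in\mathbb R^{N\times p}$ and a vector $\Theta_0\in\mathbb R^N$. It is *admissible* if the entries of $A$ and $\Theta_0$ are at most $\epsilon^{-\kappa}$ in absolute value. It *$\epsilon$-approximates* $\mathcal O$ if there is a continuous $h:[0,1]^m\to[0,1]^p$ with
$$\sup_{x,y}\big|\mathcal O(x,y)-\mathrm{NN}(y;Ah(x)+\Theta_0)\big|\le\epsilon .$$

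The map $h$ is the hypernetwork without its last affine layer. It can be replaced by a ReLU network with an arbitrarily small increase in error. DeepONet, Shift-DeepONet, flexDeepONet and NOMAD have this form, with $p$ the total number of input-dependent outputs. For NOMAD, the nonzero rows of $A$ correspond to the biases of the first layer.

## 4 Complexity of the target network

### 4.1 Notations and main theorem

Let $N_p(\epsilon)$ be the least $N$ such that every $\mathcal O\in\mathcal W$ is $\epsilon$-approximated by an admissible ReLU decoder of size at most $N$. Here the decoder may depend on $\mathcal O$. Define $N_p^{\rm sh}(\epsilon)$ in the same way, with one decoder shared by all $\mathcal O\in\mathcal W$. Put
$$s=\max\{2m-p,0\},\qquad \gamma=\min\Big\{\frac{m+d}2,\ \frac{m(d+s)}{m+s}\Big\},\qquad R=\lceil\epsilon^{-1/r}\rceil .$$

**Theorem 1 (Complexity for every latent dimension).** *If $p<m$, then $N_p(\epsilon)=\infty$. If $p\ge m$, then*
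$$\frac{c\,\epsilon^{-\gamma/r}}{\log(1/\epsilon)}\le N_p(\epsilon)\le C\epsilon^{-\gamma/r}\log^2\frac1\epsilon,$$
$$\frac{c\,\epsilon^{-(d+s)/r}}{\log(1/\epsilon)}\le N_p^{\rm sh}(\epsilon)\le C\epsilon^{-(d+s)/r}\log^2\frac1\epsilon .$$

For example, $m=4$ and $d=r=1$ give the following exponents of $1/\epsilon$.

| $p$ | $\le3$ | $4$ | $5$ | $6$ | $7$ | $\ge8$ |
|---|---|---|---|---|---|---|
| Decoder depends on $\mathcal O$ | $\infty$ | $5/2$ | $16/7$ | $2$ | $8/5$ | $1$ |
| Shared decoder | $\infty$ | $5$ | $4$ | $3$ | $2$ | $1$ |

Appendix D derives Theorem 1 from the next two theorems.

### 4.2 Lower bound for the complexity

**Theorem 2.** *Let $p\ge m$ and let $\sigma$ be Lipschitz. Suppose that every $\mathcal O\in\mathcal W$ is $\epsilon$-approximated by an admissible decoder of size at most $N$ and depth at most $L$. Then, for every integer $1\le\ell\le R$,*
$$L\,\big(1+N(\ell/R)^m\big)\log(N/\epsilon)\ \ge\ c\,R^d\ell^s. \tag{1}$$
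*If the decoder is shared, then $L\log(N/\epsilon)\ge cR^{d+s}$.*

There is no obstruction to embedding one cube in $\mathbb R^p$. However, a small decoder has to serve many operators, and their latent images may come close only where the outputs nearly agree. The main step shows that this forces a latent precision of order $R^d\ell^s$ bits on a cube of side $\ell/R$. We regard each latent image as a chain map over $\mathbb F_2$. Low precision produces linear relations among these maps, and the relations contradict the Borsuk–Ulam theorem. The proof is in Appendix B.

### 4.3 Upper bound for the complexity

**Theorem 3.** *Let $p\ge m$. For every integer $2\le\ell\le R$, every $\mathcal O\in\mathcal W$ is $\epsilon$-approximated by an admissible ReLU decoder with*
$$L\le CR^d\ell^s\log^2R,\qquad N\le C\big((R/\ell)^m+R^d\ell^s\log^2R\big).$$
*One can also achieve $N\le CR^{(m+d)/2}\log R$, and a shared decoder achieves $N\le CR^{d+s}\log^2R$. In all cases, only the biases of the first layer depend on the input.*

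The first $m$ latent variables carry $x$. The fixed weights store the operator near the $s$-dimensional skeleton of a grid of side $\ell/R$. The other $p-m$ variables carry tables for the rest of the cube. A continuous variable is unreadable while it moves from one table to another, so we arrange that one of them is always readable as far as the required entry. The proof is in Appendix C.

The two theorems also describe the role of depth. For $N\le R^m$, taking $\ell=\lfloor RN^{-1/m}\rfloor$ in (1) gives
$$L\,N^{s/m}\ge cR^{d+s}/\log R. \tag{2}$$
Theorem 3 attains this trade-off, up to logarithms, for every $\ell$ with $(R/\ell)^m\ge R^d\ell^s$.

## 5 Conclusion and discussion

We determined how the last hidden layer of the hypernetwork controls the size of the target network. For $d<m$, approximation becomes possible at width $m$, and the number of sensors disappears from the exponent at width $2m$.

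The results concern expressivity only. We do not bound the size of $h$, and the construction needs high precision. The need for depth is intrinsic: by (1) with $\ell=1$, a decoder with $L\log(N/\epsilon)=o(R^d)$ requires $NL\log(N/\epsilon)\ge cR^{m+d}$ for every fixed $p\ge m$. We leave open the exact logarithmic factors, the case of unrestricted weights, and the case in which $m$ and $p$ grow with $1/\epsilon$.

## Appendix A. Notations

Distances and the norm $|\cdot|$ of a vector refer to the maximum norm. We write $[Q]=\{1,\dots,Q\}$ and $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$.

Chains have coefficients in $\mathbb F_2$. For a simplicial complex $\mathcal K$, the augmented chain complex $\tilde C(\mathcal K)$ includes the empty simplex in dimension $-1$. The boundary of a vertex is the empty simplex.

## Appendix B. On the lower bound

### B.1 Labelled cubes in a common latent space

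Let $\Lambda=\{0,\dots,\ell\}^m$ and $n=|\Lambda|$. We call the elements of $\Lambda$ *sites* and the elements of $[Q]^\Lambda$ *labellings*. This subsection proves the following statement.

**Proposition 1.** *Let $p\ge m$, and let $Q\ge n$ and $D\ge1$ be integers. Suppose that continuous maps $g_F:[0,\ell]^m\to[0,D]^p$, one for each labelling $F$, satisfy*
$$|g_F(\xi)-g_{F'}(\xi')|\le2\ \Longrightarrow\ \exists v\in\Lambda:\ |\xi-v|\le1,\ |\xi'-v|\le1,\ F(v)=F'(v). \tag{3}$$
*Then $(Q/n)^{c\ell^s}\le Cn^{p+2}D^p$, where $c,C>0$ depend only on $m$ and $p$.*

The first lemma converts low dimension into low polynomial degree.

**Lemma 1.** *Let $0\le t<n$ be an integer. Let vectors $\varphi_F$, $F\in[Q]^\Lambda$, lie in an $\mathbb F_2$-vector space $V$ with $\dim V<(Q/n)^{t+1}$. Then there are a labelling $F_0$ and vectors $\psi_\alpha,\hat\psi_\alpha\in V$, $\alpha\subset\Lambda$, such that:*

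1. *$\psi_\emptyset=\varphi_{F_0}$, and each $\psi_\alpha$ is a possibly empty sum of vectors $\varphi_F$ with $\{v:F(v)\ne F_0(v)\}=\alpha$;*
2. *$\psi_\alpha=\sum_{I\subset\alpha,\ |I|\le t}\hat\psi_I$.*

*Proof.* A $j$-dimensional subcube of $[Q]^\Lambda$ is obtained by fixing all but $j$ coordinates. For unknowns $\omega(F)\in\mathbb F_2$, require
$$\sum_{F\in S}\omega(F)\varphi_F=0$$
for every $(t+1)$-dimensional subcube $S$. These are $\binom n{t+1}Q^{n-t-1}\dim V<Q^n$ scalar equations, so there is a nonzero solution. The sum also vanishes on every larger subcube, since it is a disjoint union of $(t+1)$-dimensional ones.

Choose $F_0$ with $\omega(F_0)=1$. Let $\psi_\alpha$ be the sum of $\omega(F)\varphi_F$ over the labellings that differ from $F_0$ exactly on $\alpha$. Then $\hat\psi_I:=\sum_{\alpha\subset I}\psi_\alpha$ is the sum over an $|I|$-dimensional subcube, so it vanishes for $|I|>t$. Möbius inversion gives the second assertion. ∎

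Let $\mathcal S$ be the complex of all subsets of $\Lambda\times\{+,-\}$ with at most $p+2$ elements. We write a simplex as $\rho=(\rho^+,\rho^-)$ with $\rho^\pm\subset\Lambda$, and let $T$ exchange the signs. We say that $\rho$ *hits* $Z\subset\Lambda$ if some $v\in Z$ is within distance $1$ of both $\operatorname{conv}\rho^+$ and $\operatorname{conv}\rho^-$. This requires both parts to be nonempty.

**Lemma 2.** *There are $c_1=c_1(m,p)\in(0,1)$ and $T$-invariant subcomplexes $\mathcal K(Z)\subset\mathcal S$, defined for $|Z|\le c_1\ell^s$, such that:*

1. *$Z'\subset Z$ implies $\mathcal K(Z)\subset\mathcal K(Z')$;*
2. *no simplex of $\mathcal K(Z)$ hits $Z$;*
3. *$\mathcal K(Z)$ contains the empty simplex, and every cycle of dimension $-1,\dots,p$ in $\tilde C(\mathcal K(Z))$ is a boundary.*

*Proof.* Add to $\rho$ a sequence of $p+2-|\rho|$ independent uniform signed sites, with repetitions allowed. Let $\pi_Z(\rho)$ be the probability that the resulting set hits $Z$. Put $M=2^{p+1}(p+2)!$ and
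$$\mathcal K(Z)=\{\rho\in\mathcal S:\ \pi_Z(\rho')<M^{|\rho'|-p-2}\text{ for all }\rho'\subset\rho\}.$$
Invariance and the first assertion are immediate. The second holds because $\pi_Z(\rho)=1$ when $\rho$ hits $Z$.

*The empty simplex.* Let $a_1,\dots,a_i$ be independent uniform sites, with $1\le i\le p+1$. Suppose that a convex combination of them is within distance $1$ of $v$. Rounding its coefficients gives a convex combination with coefficients in $\ell^{-1}\mathbb Z$ that is within distance $i+1$ of $v$. There are at most $(\ell+1)^{i-1}$ such coefficient vectors.

In each vector, some coefficient is at least $1/i$. Given the other points, the corresponding point is confined to $O(1)$ sites. Hence the convex hull is within distance $1$ of $v$ with probability at most $C(\ell+1)^{i-1-m}$.

Now condition on the signs of $p+2$ random signed sites. The two parts are independent, so they hit $\{v\}$ with probability at most $\min\{1,C(\ell+1)^{p-2m}\}\le C\ell^{-s}$. Thus $\pi_Z(\emptyset)\le Cc_1<M^{-p-2}$ for small $c_1$.

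*Cone points.* Let $\rho\in\mathcal K(Z)$ with $|\rho|\le p+1$, and let $a$ be a uniform signed site. Conditioning on the first added site and applying Markov's inequality gives
$$\Pr\big[a\notin\rho,\ \pi_Z(\rho\cup\{a\})\ge M^{|\rho|-p-1}\big]<1/M .$$
Consider a subcomplex of $\mathcal K(Z)$ with at most $M$ simplices, counting the empty one, each having at most $p+1$ vertices. By the union bound, there is an $a$ such that $\rho\cup\{a\}\in\mathcal K(Z)$ for all its simplices $\rho$.

*Filling cycles.* Set $a*\rho=\rho\cup\{a\}$ if $a\notin\rho$, and $a*\rho=0$ otherwise. Then $\partial(a*\rho)+a*\partial\rho=\rho$. By induction on $|\rho|=0,\dots,p+1$, we define a chain $H\rho$ in $\mathcal K(Z)$ with at most $(|\rho|+1)!$ simplices such that
$$\partial H\rho=\rho+H\partial\rho,$$
where $H$ is extended linearly. By the induction hypothesis, the right side is a cycle with at most $1+|\rho|\cdot|\rho|!\le(|\rho|+1)!$ simplices. These have at most $M$ faces in total, so they have a common cone point $a$. Take $H\rho=a*(\rho+H\partial\rho)$. Every cycle $\eta$ of dimension at most $p$ now equals $\partial H\eta$. ∎

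For a finite geometric simplicial complex $\mathcal P$ in $\mathbb R^p$, the *deleted join* $\mathcal P_\Delta$ consists of the ordered pairs of disjoint, possibly empty, simplices. Thus $\tilde C(\mathcal P_\Delta)\subset\tilde C(\mathcal P)\otimes\tilde C(\mathcal P)$, and $T$ exchanges the factors. The next lemma is the standard homological Borsuk–Ulam obstruction.

**Lemma 3.** *There are no chains $\eta_0,\dots,\eta_{p+1}$ in $\mathcal P_\Delta$, with $\eta_i$ of dimension $i$, such that $\eta_0$ has an odd number of vertices and $\partial\eta_i=(1+T)\eta_{i-1}$ for $i\ge1$.*

*Proof.* Send a vertex $(z,\pm)$ to $\pm(1,z)\in\mathbb R^{p+1}$ and extend affinely. Disjointness implies that this map avoids $0$, so normalization gives an equivariant map to $S^p$. An order on the vertices of $\mathcal P$ orders every simplex of $\mathcal P_\Delta$ compatibly with $T$. We would therefore obtain singular chains in $S^p$ satisfying the same equations.

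Their projections $\bar\eta_i$ to $\mathbb{RP}^p$ are cycles. The connecting homomorphism of the transfer sequence
$$0\to C_*(\mathbb{RP}^p)\to C_*(S^p)\to C_*(\mathbb{RP}^p)\to0$$
sends $[\bar\eta_i]$ to $[\bar\eta_{i-1}]$. Since $[\bar\eta_0]\ne0$, we get $[\bar\eta_{p+1}]\ne0$. This contradicts $H_{p+1}(\mathbb{RP}^p;\mathbb F_2)=0$. ∎

*Proof of Proposition 1.* **Step 1: chain maps.** Triangulate the unit cubes of $[0,D]^p$ to obtain a complex $\mathcal P$ with $O(D^p)$ simplices of diameter at most $1$. Let $\Sigma$ be the abstract complex of subsets of $\Lambda$ with at most $p+2$ elements. Map it affinely to $[0,\ell]^m$ and compose with $g_F$.

After subdivision, this composition has a simplicial approximation into $\mathcal P$, which is within distance $1$ of it. We obtain a chain map
$$\varphi_F:\tilde C(\Sigma)\to\tilde C(\mathcal P),\qquad \varphi_F(\emptyset)=\emptyset,$$
such that every point in the support of $\varphi_F(\tau)$ is within distance $1$ of $g_F(\operatorname{conv}\tau)$. By (3), these maps have the following property.

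($*$) If $\rho\in\mathcal S$ does not hit $\{v:F(v)=F'(v)\}$, then $\varphi_F(\rho^+)\otimes\varphi_{F'}(\rho^-)\in\tilde C(\mathcal P_\Delta)$.

The space $V$ of all chain maps from $\tilde C(\Sigma)$ to $\tilde C(\mathcal P)$ has dimension at most $Cn^{p+2}D^p$. Put $t=\lfloor c_1\ell^s/2\rfloor$, which is less than $n$ because $s\le m$. It suffices to show that $\dim V\ge(Q/n)^{t+1}$. Suppose otherwise, and take the chain maps $\psi_\alpha$ from Lemma 1.

**Step 2: coefficients.** Let $E$ be the $\mathbb F_2$-vector space whose basis consists of the pairs $(\alpha,\beta)$ of disjoint subsets of $\Lambda$. Let $T(\alpha,\beta)=(\beta,\alpha)$. The space $E$ is a tensor product over the sites. Each factor has the basis $e_+,e_-,e_0$, indicating membership in $\alpha$, in $\beta$, or in neither. We use instead the basis
$$\mathsf a=e_+,\qquad \mathsf b=e_++e_-,\qquad \mathsf c=e_++e_0,$$
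for which
$$T\mathsf a=\mathsf a+\mathsf b,\qquad T\mathsf b=\mathsf b,\qquad T\mathsf c=\mathsf c+\mathsf b .$$

A *monomial* $\mu$ is a tensor product of these vectors. Let $Z(\mu)$ be the set of sites carrying $\mathsf c$, and let $\deg\mu$ be the number of sites carrying $\mathsf b$ or $\mathsf c$. Then $T\mu$ is a sum of monomials $\mu'$ with
$$\deg\mu'\ge\deg\mu,\qquad Z(\mu')\subset Z(\mu). \tag{4}$$
Hence $T$ acts on the quotient $\bar E$ of $E$ by the span of the monomials of degree greater than $2t$. Consider the complex
$$\mathcal C=\bigoplus_{\deg\mu\le2t}\mu\otimes\tilde C\big(\mathcal K(Z(\mu))\big)\ \subset\ \bar E\otimes\tilde C(\mathcal S).$$
By (4) and Lemma 2, it is invariant under the diagonal action of $T$. Its cycles of dimension $-1,\dots,p$ are boundaries, because this holds in each summand.

The class $\eta_{-1}$ of $(\emptyset,\emptyset)\otimes\emptyset$ is a $T$-invariant cycle in $\mathcal C$. Choose $\eta_0\in\mathcal C$ with $\partial\eta_0=\eta_{-1}$, so that $(1+T)\eta_0$ is a cycle. Since $(1+T)^2=0$, we can successively choose $\eta_1,\dots,\eta_{p+1}\in\mathcal C$ with $\partial\eta_i=(1+T)\eta_{i-1}$.

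**Step 3: mapping to the deleted join.** Define an equivariant chain map on $E\otimes\tilde C(\mathcal S)$ by
$$\Psi\big((\alpha,\beta)\otimes\rho\big)=\psi_\alpha(\rho^+)\otimes\psi_\beta(\rho^-)=\sum_{|I|,|I'|\le t}\mathbf 1_{I\subset\alpha}\mathbf 1_{I'\subset\beta}\ \hat\psi_I(\rho^+)\otimes\hat\psi_{I'}(\rho^-).$$
If $\deg\mu>2t$, then for each $I,I'$ the monomial $\mu$ has a factor $\mathsf b$ or $\mathsf c$ outside $I\cup I'$. The two terms of that factor contribute equally to this summand and cancel. Thus $\Psi$ is well defined on $\bar E\otimes\tilde C(\mathcal S)$.

Let $\deg\mu\le2t$ and $\rho\in\mathcal K(Z(\mu))$. Every pair $(\alpha,\beta)$ in the expansion of $\mu$ satisfies $\Lambda\setminus(\alpha\cup\beta)\subset Z(\mu)$. If $F$ and $F'$ differ from $F_0$ exactly on the disjoint sets $\alpha$ and $\beta$, they agree with each other exactly on $\Lambda\setminus(\alpha\cup\beta)$. The simplex $\rho$ does not hit this set. By Lemma 1 and ($*$), we conclude that $\Psi(\mathcal C)\subset\tilde C(\mathcal P_\Delta)$.

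Finally, $\Psi\eta_{-1}=\varphi_{F_0}(\emptyset)\otimes\varphi_{F_0}(\emptyset)$ is the empty simplex. Hence $\Psi\eta_0$ has an odd number of vertices, and the chains $\Psi\eta_i$ contradict Lemma 3. ∎

### B.2 Proof of Theorem 2

We replace $R$ by $\lfloor c_0\epsilon^{-1/r}\rfloor$ for a small constant $c_0$, and $\ell$ by $\min\{\ell,R\}$. This affects only the constants in the theorem.

**Step 1: test operators.** Take a smooth $\phi:\mathbb R^m\to[0,1]$ that equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Take a smooth $\zeta$ on $\mathbb R^d$ with $\zeta(0)=1$ and $\zeta(y)=0$ for $|y|\ge1/2$.

Choose $2^m$ disjoint subsets of $\{0,\dots,R\}^d$, each of size $K=\lfloor2^{-m}R^d\rfloor$, and index them by $\{0,1\}^m$. For $v\in\{0,\dots,R\}^m$, let $Y_v$ be the subset indexed by $v\bmod2$. Put $Q=\lfloor2^K(R+1)^{-m}\rfloor$. We can assign distinct sign vectors $e^{v,a}\in\{\pm1\}^{Y_v}$ to all pairs $(v,a)$ with $a\in[Q]$. For a labelling $F$ of $\{0,\dots,R\}^m$, set
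$$\mathcal O_F(x,y)=6\epsilon\sum_v\sum_{w\in Y_v}e^{v,F(v)}_w\,\phi(Rx-v)\,\zeta(Ry-w).$$
The supports have bounded overlap, so $\mathcal O_F\in\mathcal W$ when $c_0$ is small.

Let $v$ be a site nearest to $Rx$. We claim that
$$\|\mathcal O_F(x,\cdot)-\mathcal O_{F'}(x',\cdot)\|_\infty<6\epsilon\ \Longrightarrow\ |Rx'-v|<1\text{ and }F'(v)=F(v). \tag{5}$$
For $w\in Y_v$ we have $\mathcal O_F(x,w/R)=6\epsilon e^{v,F(v)}_w$. Hence the numbers $\mathcal O_{F'}(x',w/R)$ are nonzero and have these signs. At most one site $v'\equiv v\pmod 2$ satisfies $|Rx'-v'|<1$, and only this site can contribute to them. Therefore it exists and $e^{v',F'(v')}=e^{v,F(v)}$, which proves (5).

**Step 2: finitely many decoders.** For $|\Theta|,|\Theta'|\le(p+1)\epsilon^{-\kappa}$, induction over the layers gives
$$|\mathrm{NN}(y;\Theta)-\mathrm{NN}(y;\Theta')|\le(CN\epsilon^{-\kappa})^L|\Theta-\Theta'|.$$
Hence there is an integer $P$ with $\log(1/\epsilon)\le P\le CL\log(N/\epsilon)$ such that each of the following changes the output of an admissible decoder by at most $\epsilon$:

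- rounding the entries of $A$ and $\Theta_0$ toward zero to multiples of $2^{-P}$;
- moving the latent vector within $[0,1]^p$ by at most $2^{1-P}$.

There are at most $2^N$ architectures, so the number $J$ of rounded decoders satisfies $\log J\le CNP$. Each $\mathcal O_F$ is $2\epsilon$-approximated by one of them.

**Step 3: a block served by few decoders.** The cube $[0,R]^m$ contains $B\ge(R/(4\ell))^m$ disjoint closed cubes of side $\ell$ with integer corners, which we call blocks. When $Rx$ lies in a block, $\mathcal O_F(x,\cdot)$ depends only on the labels in that block. We say that a rounded decoder *serves* a labelling of a block if it achieves error $2\epsilon$ there with some continuous latent map.

We claim that, in some block, every nonempty set of labellings has a fraction at least $J^{-1/B}$ served by a single decoder. Otherwise, choose a set $S_i$ violating this in each block $i$. Each decoder then serves, on all blocks at once, a fraction less than $1/J$ of $S_1\times\dots\times S_B$. However, every element of this product extends to a labelling of the whole grid, so one of the $J$ decoders serves it on all blocks. This is a contradiction.

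Fix such a block, and let $n=(\ell+1)^m$. Choosing decoders greedily, we find
$$J_0\le1+J^{1/B}n\ln Q$$
decoders that together serve all its $Q^n$ labellings.

**Step 4: one latent space.** For each labelling $F$ of this block, choose a serving decoder $j(F)\in[J_0]$ and its latent map $h_F$. For $\xi$ in the block, define
$$g_F(\xi)=2^Ph_F(\xi/R)+(2^P+3)\,(j(F)-1)\,(1,0,\dots,0).$$
These maps take values in $[0,D]^p$, where $D=(2^P+3)J_0$.

If $|g_F(\xi)-g_{F'}(\xi')|\le2$, then $j(F)=j(F')$ and the latent vectors differ by at most $2^{1-P}$. The two target functions therefore differ by at most $2\epsilon+\epsilon+2\epsilon$. By (5), condition (3) holds after translating the block to $[0,\ell]^m$.

Since $\log(Q/n)\ge cR^d$, Proposition 1 yields
$$cR^d\ell^s\le C(\log n+\log D)\le CP(1+N/B).$$
This is (1). For a shared decoder, take $\ell=R$ and $J_0=1$, so that the right side is $CP$. ∎

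## Appendix C. On the upper bound

Unused latent variables can be set to zero, so we assume $p=m+k$ with $0\le k\le m$. Then $s=m-k$. We replace $R$ by $\lceil C_0\epsilon^{-1/r}\rceil$ for a large constant $C_0$, and write $\xi=Rx$.

We construct a ReLU network with input $(z,y)$, where $z=h(x)$. Absorbing $z$ into the biases of the first layer gives a decoder. We use three standard facts.

- Minima, maxima and the identity are computed exactly by ReLU networks of constant size.
- A continuous univariate piecewise linear function with $n$ pieces needs one hidden layer of width $O(n)$. Between layers of bounded width, this costs $O(n)$ parameters.
- On a fixed bounded square, the product is approximated within $\epsilon$ with bounded width, bounded weights and depth $O(\log(1/\epsilon))$ (Yarotsky, 2017; Elbrächter et al., 2021).

### C.1 Reading a list

The *entry* of a grid point $(v,w)\in\{0,\dots,R\}^{m+d}$ is a bit string of a fixed length $O(\log R)$. It contains a *key*, the integer with base-$(R+1)$ digits $(v,w)$. It also contains the *values* $(1+a)/2\in[0,1]$, rounded to $O(\log R)$ bits, where $a$ runs over the Taylor coefficients of $\mathcal O$ of order less than $r$ at $(v,w)/R$. For large $C_0$, the rounded Taylor polynomial is within $\epsilon/2$ of $\mathcal O(x,y)$ whenever $|R(x,y)-(v,w)|\le1$.

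A *list* is a concatenation of entries. The *code* of a string $b_1\cdots b_W$ is $\sum_j2b_j3^{-j}\in[0,1-3^{-W}]$. A number $z$ *begins with* this string if it equals the code plus $3^{-W}z'$ for some remainder $z'\in[0,1]$.

**Lemma 4.** *There is a ReLU network of bounded width, bounded weights and depth $O(n\log R)$, independent of $\mathcal O$, with the following property. If $z$ begins with a list of at most $n$ entries, one of which has key $\lambda$, then the network maps $(z,\lambda)$ to the values of that entry.*

*Proof.* The first bit is $b_1=\operatorname{clip}(3z-1)$, and $3z-2b_1$ begins with the remaining bits. Iterating, we read $n$ entries and assemble each key $\lambda'$ and each value $a'$. Starting from $f=a=0$, with one register $a$ per value, we update
$$e=\operatorname{clip}(1-|\lambda'-\lambda|),\qquad a\leftarrow a+\min\{a',\operatorname{clip}(e-f)\},\qquad f\leftarrow\max\{f,e\}.$$
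Nothing changes before the first match. At that match, the values are copied and $f$ becomes $1$. Later extracted bits may be arbitrary numbers in $[0,1]$. Since $a'\ge0$ and $e\le1=f$, they do not change $a$. ∎

### C.2 Lists that depend continuously on the input

Let $k\ge1$. Denote by $\delta_1(\xi)\le\dots\le\delta_m(\xi)$ the numbers $\operatorname{dist}(\xi_j,\ell\mathbb Z)$ in increasing order. These functions are piecewise linear and $1$-Lipschitz. For $i\in[k]$, put
$$U_i=\Big\{\xi\in[0,R]^m:\ \delta_k(\xi)\ge2,\ \ \operatorname{dist}\big(\delta_j(\xi),\tfrac ik+\mathbb Z\big)\ge\tfrac1{4k}\text{ for all }j<k\Big\}.$$
We need two observations.

**(a)** A connected subset of $U_i$ has diameter at most $\ell$, and each of $\delta_1,\dots,\delta_{k-1}$ varies by less than $1$ on it.

The second claim follows from the definition. For the first, no $\delta_j$ equals $i/k$ on $U_i$: this is excluded for $j<k$, and $\delta_j\ge2$ for $j\ge k$. Since $i/k\le\ell/2$, no coordinate can cross $i/k+\ell\mathbb Z$.

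**(b)** A subset of $\mathbb Z^m$ of diameter at most $\ell+2$, on which each of $\delta_1,\dots,\delta_k$ varies by at most $5$, has $O(\ell^s)$ elements.

To see this, choose which coordinates realize $\delta_1,\dots,\delta_k$. Each of them has $O(1)$ possible values, and each of the other $s$ coordinates has $O(\ell)$.

**Lemma 5.** *For each $i\in[k]$, there is a continuous $g_i:[0,R]^m\to[0,1]$ with the following property. For every $\xi\in U_i$, the number $g_i(\xi)$ begins with a list of $O(R^d\ell^s\log R)$ entries, including those of all $(v,w)$ with $|v-\xi|\le1$.*

*Proof.* Let $\nu_*=\lceil\log_2(R+4)\rceil$. For $0\le\nu\le\nu_*$, define
$$U_{i,\nu}=\{\xi\in U_i:\ \operatorname{dist}(\delta_k(\xi),2^{\nu+1}\mathbb Z)\ge1/2\}.$$
This compact polyhedron has finitely many components. On a component $X$, the function $\delta_k$ stays between two consecutive multiples of $2^{\nu+1}$. Let $a_X$ be their midpoint.

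Assign to $X$ the list of all $(v,w)$ such that $v$ is within distance $1$ of
$$\{\xi\in X:\ |\delta_k(\xi)-a_X|\le1/2\}.$$
By (a) and (b), this list has $O(R^d\ell^s)$ entries. Pad all these lists with further entries of $\mathcal O$ so that they have the same number $W$ of bits. By the Tietze theorem, there is a continuous $\beta_\nu:[0,R]^m\to[0,1-3^{-W}]$ that equals the code of the assigned list on each component. Set
$$g_i=\sum_{\nu=0}^{\nu_*}3^{-(\nu_*-\nu)W}\beta_\nu .$$

For $\xi\in U_i$, let $a\ge2$ be an integer nearest to $\delta_k(\xi)$, and let $2^\nu$ be the largest power of two dividing $a$. For $\nu'\ge\nu$, the integer $a$ is not a multiple of $2^{\nu'+1}$, so $\xi\in U_{i,\nu'}$. Thus $\beta_{\nu_*}(\xi),\dots,\beta_\nu(\xi)$ are all codes of lists. The number $g_i(\xi)$ begins with the concatenation of these lists, because the later terms leave a remainder of at most $(1-3^{-W})\sum_{j\ge0}3^{-jW}=1$. At level $\nu$, the component containing $\xi$ has $a_X=a$, so its list contains the required entries. ∎

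### C.3 Proof of Theorem 3

Suppose first that $k\ge1$, and take
$$h(x)=\big(x,\,g_1(Rx),\dots,g_k(Rx)\big).$$

**Gates.** For $i\in[n]$ and $a\in\mathbb R^{n-1}$, define
$$G_{n,i}(a)=\operatorname{clip}\Big(4n\min_j\operatorname{dist}\big(a_j,\tfrac in+\mathbb Z\big)-1\Big),$$
with $G_{1,1}=1$. Each $a_j$ is at distance less than $1/(2n)$ from at most one of the $n$ shifted lattices. Hence $G_{n,i}(a)=1$ for some $i$.

Put $q=m+d+1$ and $\Gamma_j=G_{q,j}(Rx,Ry)$ for $j\in[q]$. Where $\Gamma_j>0$, applying $a\mapsto\lceil a-j/q\rceil$ to each coordinate of $R(x,y)$ gives a grid point $(v^j,w^j)$ within distance $1$. On this set, the rounding is computed exactly by continuous piecewise linear functions with $O(R)$ pieces. Also put
$$\chi_0=\operatorname{clip}(4-\delta_k),\qquad \chi_i=\min\big\{\operatorname{clip}(\delta_k-2),\ G_{k,i}(\delta_1,\dots,\delta_{k-1})\big\}\quad(i\in[k]).$$
At every point, some $\Gamma_j$ equals $1$ and one of $\chi_0,\dots,\chi_k$ equals $1$. All gates and grid points are computed with bounded depth and $O(R)$ parameters.

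**The fixed table.** Group the sites $v\in\{0,\dots,R\}^m$ into cells according to $\lfloor v/\ell\rfloor$. For each cell, form the list of all $(v,w)$ with $v$ in the cell and $\delta_k(v)\le5$. By (b), it has $O(R^d\ell^s)$ entries.

Number the cells by an affine function of $\lfloor v/\ell\rfloor$, which is computed from an integer vector $v$ with $O(R)$ parameters. A piecewise linear function with $O((R/\ell)^m)$ pieces maps the number of a cell to the code of its list. This is the only part of the decoder that depends on $\mathcal O$.

**Output.** For each $0\le i\le k$ and $j\in[q]$, apply Lemma 4 with the key of $(v^j,w^j)$. For $i\ge1$, search the latent variable $g_i(\xi)$. For $i=0$, search the code of the cell of $v^j$. Evaluate the returned Taylor polynomial within $\epsilon/2$, and call the result $f_{ij}$.

If $\Gamma_j>0$ and $\chi_i>0$, the search succeeds. For $i\ge1$, this follows from $\xi\in U_i$ and Lemma 5. For $i=0$, it follows from $\delta_k(v^j)\le\delta_k(\xi)+1<5$. In both cases, $|f_{ij}-\mathcal O|\le\epsilon$. The network returns
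$$\max_{i,j}\ \min\{f_{ij},\ 4\chi_i-2,\ 4\Gamma_j-2\}.$$
A term with a vanishing gate is at most $-2$, and every other term is at most $\mathcal O+\epsilon$. A term with both gates equal to $1$ is at least $\mathcal O-\epsilon$. Hence the error is at most $\epsilon$.

There are boundedly many searches, each of bounded width and depth $O(R^d\ell^s\log^2R)$. The other parts have depth $O(\log R)$ and $O(R+(R/\ell)^m)$ parameters. All weights are $O(R^{m+d})$, so the decoder is admissible. For $k=0$, take $h(x)=x$ and $\chi_0=1$, and store all $O(R^d\ell^m)$ entries of each cell. This proves the first assertion.

**The size $R^{(m+d)/2}\log R$.** As in Yarotsky & Zhevnerchuk (2020), use only the fixed table, with cells of side $\lceil\sqrt R\rceil$ in all $m+d$ coordinates. There are $O(R^{(m+d)/2})$ cells, each with $O(R^{(m+d)/2})$ entries.

**The shared decoder.** For $k\ge1$, take $\ell=R$ and redefine $\delta_j(\xi)=\xi_j+4$ for $j\le k$. Observations (a) and (b) are then immediate, so Lemma 5 remains valid. Now $\chi_0=0$, and the fixed table can be omitted.

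For $k=0$, replace the latent variable $x_1$ by the number that begins with the list of all $O(R^{m+d})$ entries and has remainder $x_1$. The network keeps a copy of this number and removes the bits to recover $x_1$. It then searches the copy. In both cases, the decoder is independent of $\mathcal O$ and has size $O(R^{d+s}\log^2R)$. ∎

## Appendix D. Proof of Theorem 1

Let $p<m$, and consider $\mathcal O(x,y)=c\sum_{i=1}^mx_iy_1^i$, which belongs to $\mathcal W$ for small $c$. By the Borsuk–Ulam theorem, every continuous $h$ identifies two antipodal points of the Euclidean sphere inscribed in $[0,1]^m$. The monomials $y_1^i$ are linearly independent, so the two target functions differ by at least a fixed positive constant in the supremum norm. Hence $N_p(\epsilon)=\infty$ for small $\epsilon$.

Let $p\ge m$. If $d\ge m$, then $\gamma=(m+d)/2$, and the upper bound is part of Theorem 3. If $d<m$, apply that theorem with $\ell=\lceil R^{(m-d)/(m+s)}\rceil$. Both $(R/\ell)^m$ and $R^d\ell^s$ are then $O(R^{m(d+s)/(m+s)})=O(R^\gamma)$.

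For the lower bound, put $N=N_p(\epsilon)$ and apply Theorem 2 with $L=N$. The upper bound gives $\log(N/\epsilon)\le C\log R$. There are two cases.

- If $N\le R^m$, then (2) gives $N^{1+s/m}\ge cR^{d+s}/\log R$.
- If $N>R^m$, then (1) with $\ell=1$ gives $N^2\ge cR^{m+d}/\log R$.

In either case, $N\ge cR^\gamma/\log R$. The bounds on $N_p^{\rm sh}(\epsilon)$ follow in the same way from the statements on shared decoders in Theorems 2 and 3. ∎
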